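\documentclass[conference]{IEEEtran}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm, amssymb, cite}
\numberwithin{algorithm}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Short Proof that Greedy Spectrum Allocation is 1/2-Competitive on Homogeneous Sensed Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Cognitive Radio Network (CRN), an operator that serves secondary users on sensed channels pays a penalty whenever it transmits on a channel that was wrongly sensed idle. Li, Zheng, Ekici and Shroff proposed a greedy online algorithm for serving requests with valuations and deadlines in this setting. Their main guarantee applies when all channels have to be sensed and are statistically identical. It states that the algorithm earns at least half of the expected social welfare of an optimal policy that knows the requests, but not the channel states, in advance. In this paper, we give a short, self-contained proof of this guarantee for every finite horizon, number of channels and collision penalty. The proof counts transmission attempts instead of served requests and consists of two comparisons. It needs no renewal argument, value function or dual certificate. We also show by example that the guarantee fails if either assumption on the channels is simply removed.
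\end{abstract}

\section{Introduction}

Secondary users (SUs) in a CRN may transmit on a licensed channel while its primary user (PU) is silent. When the operator does not control the PU, it has to rely on sensing, and some transmissions end in collisions. Li, Zheng, Ekici and Shroff~\cite{Li} studied how such an operator should serve requests with valuations and deadlines when each collision is penalized. Their main result~\cite[Proposition~IV.1]{Li} is that a greedy online algorithm is 1/2-competitive if the operator has no channels of its own and the sensed channels are homogeneous.

With perfect sensing, this is the classical bound for greedy scheduling of unit jobs~\cite{Hajek,Kesselman,Haj}. A job in the optimal schedule has either been served already by the greedy algorithm, or is still available to it, and each of the two classes is worth at most the greedy total. The proof in~\cite{Li} reduces to this argument in three steps. A renewal lemma assigns an expected collision cost to each service. The expected welfare is then rewritten in terms of valuations net of this cost. Finally, the served requests of the two algorithms are compared on each sample path. The first and last steps need additional care when the horizon is finite and there are several channels (see Section~\ref{subsec:disc}).

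The same factor is known in related stochastic models. Chan and Farias~\cite{Chan} obtain it for stochastic depletion problems from two structural properties of the optimal value function. Udwani~\cite{Udwani24} obtains it by a reduction to deterministic submodular welfare maximization. The shortest analyses that we know are for online matching with stochastic rewards~\cite{Mehta}, where one attempt is made per step and a failure costs nothing. Niazadeh and Udwani~\cite[Section~4.2]{NU} divide the greedy reward among certificate variables, and verify a budget condition and a covering condition over independent sample paths. A certificate argument with coupled sample paths appears in~\cite[Appendix~D]{Udwani26}.

In this paper, we show that the result of~\cite{Li} needs none of these constructions. \emph{It is enough to apply the classical split to attempts instead of services.} The expected gain of an attempt already includes the penalty, so collisions never have to be charged to served requests. We borrow the split from~\cite{Hajek,Kesselman,Haj}; it also underlies the certificate proofs. We also borrow two standard facts about stochastic rewards~\cite{Mehta},~\cite[Remark~1]{NU}: a reward can be replaced by its mean, and expected successes are proportional to expected attempts. What we add is their direct combination.

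The contributions are the following:
\begin{itemize}
\item We prove the guarantee of~\cite{Li} under its original assumptions, for every finite horizon and without an additive error. The proof uses no outside result.
\item We show that the greedy algorithm has no positive competitive ratio in general if operator-managed channels or heterogeneous sensed channels are allowed.
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:online} states the algorithm, proves the guarantee and discusses its limits. Section~\ref{sec:con} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

We follow the model of~\cite{Li}. Time is divided into slots $1,\dots,H$. The channels managed by the operator form a set $T_1$, and those that have to be sensed form a set $T_2$. Except in Proposition~\ref{prop:limit}, $T_1$ is empty and the channels in $T_2$ are {\bf homogeneous}. That is, they share the same idle probability $\pi_2$, false alarm probability $P_f$ and misdetection probability $P_m$. The pairs (true state, sensing result) are independent across channels and slots. A channel that is sensed idle is therefore truly idle with probability
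\[
p=\frac{\pi_2(1-P_f)}{\pi_2(1-P_f)+(1-\pi_2)P_m},
\]
which is denoted by $P_0$ in~\cite{Li}. We assume $\pi_2(1-P_f)>0$, so that $p>0$. Otherwise no request can ever be served, the greedy algorithm never transmits, and there is nothing to prove.

There is a finite set $\mathcal{N}$ of requests. Request $i$ has a valuation $w_i$ and a window of slots from its arrival $a_i$ to its deadline $d_i$. It is \emph{outstanding} in slot $t$ if $t$ lies in its window and it has not been served earlier.

In slot $t$, the operator observes the set $S_t$ of channels sensed idle. It then assigns some outstanding requests to distinct channels of $S_t$, one channel per request.\footnote{The limit of one channel per request in a slot is implicit in~\cite{Li}, whose dynamic program would otherwise credit a valuation more than once.} We call each such assignment an {\bf attempt}. If the channel is truly idle, the request is served and $w_i$ is gained. Otherwise a penalty $Q\ge 0$ is paid and the request remains unserved.

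A \emph{policy} $\Pi$ may know all of $\mathcal{N}$ in advance. Its decision in slot $t$ is a function of the history $\mathcal{H}_t$. This history consists of the true states and sensing results of all earlier slots, the set $S_t$, and any private random bits, which are independent of the channels. The expected social welfare of $\Pi$ is
\[
W(\Pi)=\E\Big[\sum_{i\text{ served}}w_i-Q\cdot(\text{number of collisions})\Big].
\]
The optimal offline algorithm of~\cite{Li} is a policy in this sense. An online algorithm learns of request $i$ only in slot $a_i$. It is \emph{1/2-competitive} if, on every instance, its expected welfare is at least $W(\Pi)/2$ for every policy $\Pi$.

\section{Online Algorithm}\label{sec:online}

In this section, we recall the greedy algorithm and prove its guarantee. For homogeneous channels and $T_1=\emptyset$, the algorithm of~\cite{Li} reads as in Algorithm~\ref{alg:on}. We denote it by $G$, and we write $D_t$ for the set of requests outstanding under $G$ in slot $t$.

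\begin{algorithm}[t]
\caption{Greedy Algorithm $G$ of~\cite{Li}}\label{alg:on}
For $t=1,\dots,H$:
\begin{algorithmic}[1]
\STATE List the requests $i\in D_t$ with $w_i>Q(1-p)/p$ from highest to lowest valuation, breaking ties by any fixed rule
\STATE Let $G_t$ consist of the first $|S_t|$ requests in the list, or the whole list if it is shorter
\STATE Attempt the requests of $G_t$ on distinct channels of $S_t$
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratio}

Define the expected gain of one attempt on request $i$, and of a set $X$ of requests, by
\[
u_i=p\,w_i-(1-p)Q,\qquad u(X)=\sum_{i\in X}u_i .
\]
The test in Line~1 says that $u_i>0$, and $u_i$ increases with $w_i$. Hence $G$ only attempts requests with $u_i>0$, and
\begin{equation}
u(X)\le u(G_t)\quad\text{for all }X\subseteq D_t\text{ with }|X|\le|S_t|.
\label{eq:greedy}
\end{equation}

Lemma~\ref{lem:attempt} records the only property of the channels that we need.

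\begin{lemma}\label{lem:attempt}
Let $A_t$ be the set of requests that a policy $\Pi$ attempts in slot $t$. If an event $F\subseteq\{i\in A_t\}$ is determined by $\mathcal{H}_t$, then
\begin{equation}
\Pr(F,\text{ and $\Pi$ serves $i$ in slot $t$})=p\Pr(F).
\label{eq:success}
\end{equation}
In particular, $W(\Pi)=\sum_t\E[u(A_t)]$.
\end{lemma}

\begin{proof}
Given $\mathcal{H}_t$, the channel assigned to $i$ is a fixed member of $S_t$, so it is idle with probability $p$. This gives~(\ref{eq:success}). Taking $F=\{i\in A_t\}$ shows that request $i$ contributes $u_i\Pr(i\in A_t)$ to the expected welfare in slot $t$. Now sum over $i$ and $t$.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:ratio}
Suppose that $T_1=\emptyset$ and the channels in $T_2$ are homogeneous. Then $W(\Pi)\le 2W(G)$ for every finite set of requests and every policy $\Pi$. That is, Algorithm~\ref{alg:on} is 1/2-competitive.
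\end{proposition}

\begin{proof}
Run $\Pi$ and $G$ on the same channel realization. Call an attempt of $\Pi$ \emph{late} if $G$ served that request in an earlier slot, and let $L_t\subseteq A_t$ be the set of requests attempted late in slot $t$. Note that $L_t$ is determined by $\mathcal{H}_t$.

The set $A_t\setminus L_t$ lies in $D_t$ and has at most $|S_t|$ elements. By~(\ref{eq:greedy}),
\begin{equation}
u(A_t\setminus L_t)\le u(G_t).
\label{eq:early}
\end{equation}

Next, fix a request $i$. Each policy serves $i$ at most once, so~(\ref{eq:success}) gives
\begin{align}
p\sum_t\Pr(i\in L_t)&=\Pr(\text{$\Pi$ serves $i$ by a late attempt})\nonumber\\
&\le\Pr(\text{$G$ serves $i$})\nonumber\\
&=p\sum_t\Pr(i\in G_t).
\label{eq:late}
\end{align}
If $u_i\le0$, both sides are zero, since $G$ never attempts $i$. Multiplying by $u_i/p$ and summing over $i$ therefore yields $\sum_t\E[u(L_t)]\le W(G)$. Together with~(\ref{eq:early}), this gives
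\[
W(\Pi)=\sum_t\E[u(A_t\setminus L_t)]+\sum_t\E[u(L_t)]\le 2W(G).\qedhere
\]
\end{proof}

\subsection{Discussion}\label{subsec:disc}

Inequality~(\ref{eq:late}) says that, in expectation, a request receives no more late attempts from $\Pi$ than it receives attempts from $G$. It involves neither the valuations nor the penalty, which is why collisions need no separate treatment.

Counting attempts also avoids two difficulties in the argument of~\cite{Li}. First, the renewal lemma there treats the number of collisions before each service as geometric. Over a finite horizon, the last run of collisions need not end in a service, so a stopping argument is needed to justify the cost $c=Q(1-p)/p$ per service.

Second, with several channels, the factor 2 need not hold on a given sample path. Take $p<1$, a single slot, two channels sensed idle, and two requests whose net valuations $w_i-c$ are $3$ and $1$. An optimal policy may assign them to the channels in the opposite order to $G$. If exactly one channel is idle, the optimal policy may then collect $3$ while $G$ collects $1$. A comparison of services thus requires the channels to be suitably relabeled first. In contrast, (\ref{eq:early}) compares the two policies before the outcomes of the slot are revealed.

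The constant in Proposition~\ref{prop:ratio} cannot be raised, as the classical example shows. Take one channel that is always idle and perfectly sensed. Let one request have valuation $1$ and window $\{1\}$, and let another have valuation $1+\epsilon$ and window $\{1,2\}$. Then $G$ earns $1+\epsilon$, while the optimum is $2+\epsilon$.

We finally consider the assumptions on the channels. In its general form, the algorithm of~\cite{Li} gives channel $k$ the threshold $c_k=Q(1-p_k)/p_k$, where $p_k$ is the value of $p$ for that channel and $c_k=0$ on $T_1$. A lone request is attempted on the available channel of smallest threshold, provided that its valuation exceeds this threshold. Proposition~\ref{prop:limit} shows that neither assumption can simply be removed.

\begin{proposition}\label{prop:limit}
The general greedy algorithm has no positive competitive ratio over the instances with $|T_1|=|T_2|=1$. The same holds over the instances with $T_1=\emptyset$ and two heterogeneous channels in $T_2$.
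\end{proposition}

\begin{proof}
Let $Q=1$ and $0<\delta<1$. Channel~1 is idle with probability $\delta$ and its state is observed without error. It may be placed in either $T_1$ or $T_2$, and $c_1=0$ in both cases. Channel~2 has $\pi_2=P_f=P_m=1/2$, so it is sensed idle with probability $1/2$, and $p_2=1/2$ and $c_2=1$. There is one request, with valuation $1+\delta$ and window $\{1,\dots,H\}$.

In each slot in which the request is outstanding, the greedy algorithm has expected gain $\delta(1+\delta)+(1-\delta)\delta/4\le3\delta$. It serves the request in such a slot with probability at least $1/4$, so there are at most four such slots in expectation. Its expected welfare is therefore at most $12\delta$.

The policy that waits for channel~1 earns $(1+\delta)(1-(1-\delta)^H)$, which exceeds $1$ for large $H$. Letting $\delta\to0$ proves the claim.
\end{proof}

\section{Conclusion}\label{sec:con}

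We have given a short proof that the greedy algorithm of Li, Zheng, Ekici and Shroff is 1/2-competitive when all channels are sensed and homogeneous. Attempts on requests that the greedy algorithm has not yet served are bounded slot by slot, and the remaining attempts are bounded request by request. Two questions lie beyond this argument. The first is which guarantees hold for heterogeneous channels when the thresholds take into account the value of waiting for a better channel. The second is how to treat requests that need several time-frequency chunks.

\begin{thebibliography}{9}

\bibitem{Chan}
C.~W. Chan and V.~F. Farias.
\newblock Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems.
\newblock {\em Mathematics of Operations Research}, 34(2), 2009. arXiv:0801.3695.

\bibitem{Hajek}
B.~Hajek.
\newblock On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time.
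\newblock In {\em Proc. of CISS}, 2001.

\bibitem{Haj}
M.~T. Hajiaghayi, R.~D. Kleinberg, M.~Mahdian, and D.~C. Parkes.
\newblock Online auctions with re-usable goods.
\newblock In {\em Proc. of ACM EC}, pages 165--174, 2005.

\bibitem{Kesselman}
A.~Kesselman, Z.~Lotker, Y.~Mansour, B.~Patt-Shamir, B.~Schieber, and M.~Sviridenko.
\newblock Buffer overflow management in QoS switches.
\newblock {\em SIAM Journal on Computing}, 33(3):563--583, 2004.

\bibitem{Li}
S.~Li, Z.~Zheng, E.~Ekici, and N.~Shroff.
\newblock Maximizing social welfare in operator-based cognitive radio networks under spectrum uncertainty and sensing inaccuracy.
\newblock arXiv:1207.6603, 2012.

\bibitem{Mehta}
A.~Mehta and D.~Panigrahi.
\newblock Online matching with stochastic rewards.
\newblock In {\em Proc. of IEEE FOCS}, 2012.

\bibitem{NU}
R.~Niazadeh and R.~Udwani.
\newblock Modern primal-dual frameworks for prior-free online resource allocation.
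\newblock arXiv:2606.15501, 2026.

\bibitem{Udwani24}
R.~Udwani.
\newblock Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes.
\newblock arXiv:2403.18059, 2024.

\bibitem{Udwani26}
R.~Udwani.
\newblock Online matching with arbitrary stochastic rewards.
\newblock arXiv:2611.03598, 2026.

\end{thebibliography}

\end{document}
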